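# A JUMP IN THE ROUND-OFF ERROR FLOOR OF HIGHLY SMOOTH ZEROTH-ORDER OPTIMIZATION UNDER THE PL CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** – Gasnikov, Lobanov and Stonyakin bounded the error floor of a gradient-free method for Polyak–Łojasiewicz (PL) functions of smoothness order $\beta$ under adversarial noise, and tested it with round-off as the noise. For $\beta>2$, we show how far their bound can be lowered when the oracle only rounds $f(x)$ to the nearest multiple of $\Delta$. Normalize the PL and Hölder constants to one, fix a sufficiently large condition number, and allow polynomially many calls. Up to logarithmic factors, the optimal floor in dimension $d$ is $\Delta^{\beta-1}$ for $\Delta$ below $1/d$, and $\min\{d\Delta^2,\sqrt d\,\Delta\}$ for $\Delta$ above $1/d$. It therefore jumps by a factor $d^{\beta-2}$. The lower bound covers all deterministic methods, and all randomized methods that stay in a ball of radius $\exp\exp(cd/\log d)$. It comes from one well-conditioned nonlinear equation whose rounded squared residual is constant on most of such a ball. When the minimizer is unique, the floor has a dimension-free upper bound.

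## 1. INTRODUCTION

A method that sees function values with errors of size $\Delta$ eventually stops improving. The accuracy at which this happens is its error floor. For PL functions of smoothness order $\beta$, Gasnikov, Lobanov and Stonyakin [1] proved the floor $O(d^2\Delta^{2-2/\beta})$. With the estimates of [2], they reduced it to $O((d\Delta)^{2-2/\beta})$. For strongly convex functions and small adversarial noise, Loginov et al. [3] recently identified the optimal order $(\sqrt d\,\Delta)^{2-2/\beta}$, up to logarithms.

The lower bound in [3] uses an adversary who knows a hidden direction and erases it from the answers. The noise in the experiments of [1] is much tamer: it is the computational error of a finite mantissa. Rounding knows nothing about the query point, and it reveals certain level sets exactly. One might therefore expect its floor to be independent of the dimension.

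This expectation is correct when the minimizer is unique. We show that it fails for the full PL class. It fails already for an underdetermined system of equations, the type of problem on which [1] is tested. Table 1 summarizes the bounds.

**Table 1.** Error floor under rounding for $\beta>2$, in units with $\mu=L_\beta=1$. The condition number $\kappa$ exceeds a constant, the budget is polynomial, and logarithms are omitted. The last two lower bounds restrict randomized methods to the ball described in the abstract. Here $\Gamma=\kappa^{2\max\{\beta-3,0\}/(\beta-2)}$, so $\Gamma=1$ for $\beta\le3$.

| Rounding unit | Upper bound of [1] | Lower bound (this work) | Upper bound (this work) |
|---|---|---|---|
| $\Delta\lesssim1/(\Gamma d)$ | $(d\Delta)^{2-2/\beta}$ | $\Delta^{\beta-1}$ | $\Delta^{\beta-1}$ |
| $1/d\lesssim\Delta\le d^{-1/2}$ | $(d\Delta)^{2-2/\beta}$ | $d\Delta^2$ | $\Gamma d\Delta^2$ |
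| $\Delta\ge d^{-1/2}$ | $(d\Delta)^{2-2/\beta}$ | $\min\{(\sqrt d\Delta)^{2-2/\beta},\kappa\sqrt d\Delta\}$ | $\min\{(\sqrt d\Delta)^{2-2/\beta},\kappa\sqrt d\Delta\}$ |

### 1.1. Contribution

- We construct a function whose gradient norm lies between two positive constants everywhere, whose higher derivatives have dimension-free bounds, and which is nearly zero on most of a doubly exponentially large ball (Lemma 1).
- We deduce that rounding alone forces a floor that grows polynomially with $d$, once $\Delta$ exceeds about $1/d$ and under the restrictions of Table 1 (Theorem 1). This is the main result.
- We give a method with $\tilde O(d\kappa)$ calls (Theorem 2). If $\beta\le3$ or $\kappa$ is fixed, it matches the lower bounds up to logarithms, outside a logarithmic window around $\Delta=1/d$.

### 1.2. Paper organization

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the lower bounds and Section 5 the upper bounds. Sections 6 and 7 discuss consequences and remaining gaps. All proofs are in the appendices.

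## 2. RELATED WORK

**PL condition.** The condition is due to Polyak [4]; see [5] for its basic consequences. Near their minimizers, twice continuously differentiable PL functions are nondegenerate across a manifold of solutions [6]. Appendix D proves and uses a quantitative form of this fact.

**Higher smoothness.** Kernel estimators originate in [7] and were developed in [8, 2, 1]. For strongly convex functions with random noise, the sharp dependence on $d$ was obtained in [3, 9].

**Adversarial noise.** The lower bounds of [10, 11, 12, 3] use concentration of measure to hide information from most queries, and noise tailored to the instance to remove what remains. The closest result is [3, Theorem 1(c)]. For strongly convex functions, small $\varepsilon$ and a large enough budget $T$, it places the admissible noise level between $\varepsilon^{\beta/(2\beta-2)}/\sqrt d$ and $\sqrt{\log(4T)}$ times that quantity, up to constants. We also use concentration. Since our noise rule is fixed in advance, the objective itself must do the hiding. By Remark 2, no strongly convex instance can give our dimension dependence.

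**Borrowed tools.** Our example uses the classical bound on the maximum of a random trigonometric polynomial [13]. Its succession of finer and finer oscillations is in the spirit of Nash [14]. Our upper bound recovers normals from sign queries, as comparison-based methods do [15, 16]. It also interpolates at level crossings, an idea used in analog-to-digital conversion [17].

## 3. SETUP

We minimize $f:\mathbb R^d\to\mathbb R$ from the starting point $0$, with $f^*=\inf f>-\infty$.

### 3.1. Notation

Vectors carry the Euclidean norm, and the derivative $\nabla^jf$ carries the operator norm of a multilinear form. We put $l=\lceil\beta\rceil-1$ and write $P_x$ for the Taylor polynomial of $f$ at $x$ of degree $l$. Positive constants $c,C$, and those in $O(\cdot)$, depend only on $\beta$ and may change between occurrences.

### 3.2. Assumptions on the objective function

**Assumption 1 (smoothness).** For some $\beta>2$, we have $f\in C^l(\mathbb R^d)$ and $|f(z)-P_x(z)|\le L_\beta\|z-x\|^\beta$ for all $x,z$. The gradient is $L_2$-Lipschitz.

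**Assumption 2 (PL).** $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.

These are the assumptions of [1] on the whole space. We measure lengths in units of $R_0=(\mu/L_\beta)^{1/(\beta-2)}$ and values in units of $\mu R_0^2$. Thus, without loss of generality,
$$\mu=L_\beta=1,\qquad L_2=\kappa\ge1.$$
Let $\mathcal F$ be the class of such functions with $f(0)-f^*\le\varepsilon_0$.

### 3.3. Assumptions on the oracle

**Definition 1 (rounding oracle).** A call at $x\in\mathbb R^d$ returns
$$\tilde f(x)=\Delta\lfloor f(x)/\Delta+1/2\rfloor.$$

This is a special case of the oracle $f(x)+\delta(x)$ with $|\delta(x)|\le\Delta$ from [1]. Query points are exact. A method knows $d,\beta,\kappa,\Delta,\varepsilon_0$, chooses its queries adaptively, and returns a point $\hat x$.

## 4. LOWER BOUNDS FOR THE ROUNDING ORACLE

The following example is the core of the paper.

**Lemma 1.** *For all $d\ge4$ and $R\ge e$ there is a random function $\phi\in C^\infty(\mathbb R^d)$ with the following properties.*

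*(a) Every realization satisfies, at every point,*
$$\|\nabla\phi\|\ge1,\qquad\|\nabla^j\phi\|\le C(1+|\phi|)^{1-j}\quad(1\le j\le l+1).$$

*(b) For $\|x\|\le R$ and $0<\tau\le1$,*
$$\mathbb P(|\phi(x)|>\tau)\le Ce^{-c\tau^2d/\log d}+C(\log R)\,e^{-cd/\log d}.$$

*(c) If $0<\tau\le1$ and $CNe^{-c\tau^2d/\log d}<1$, then any $N$ points of that ball lie in $\{|\phi|\le\tau\}$ for some realization.*

A random wave in high dimension has a small value and a unit gradient at a typical point. It also has critical points, which would destroy the PL condition. Wherever the wave stops being typical, we rotate it into a longer wave with an orthogonal gradient. We repeat this through many scales and end with a linear function. The rotations create no critical points, and a typical point sees only the shortest wave. Appendix B gives the proof.

Define
$$\Phi(D)=\min\big\{D\Delta^2,\ (D\Delta^2)^{1-1/\beta},\ \kappa\sqrt D\,\Delta\big\}.$$

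**Theorem 1.** *Let $d\ge4$, $T\ge2$ and $D=d/(\log d\,\log T)$. Suppose that*
$$\kappa\ge C,\qquad D\ge C,\qquad\Delta\ge C/D,\qquad\varepsilon_0\ge\Phi(D).$$
*Consider a method with at most $T$ calls. Assume that it is deterministic, or that its queries and output have norm at most $\exp\exp(cd/\log d)$. Then there is $f=g^2/2\in\mathcal F$, with $g:\mathbb R^d\to\mathbb R$ and $1\le\|\nabla g\|\le C$, such that with probability at least $3/4$ all oracle answers coincide and*
$$f(\hat x)-f^*\ge c\,\Phi(D).$$

The hard problem is a single equation $g(x)=0$, and the method may know that $f^*=0$. When $1\le(\sqrt D\Delta)^{1-2/\beta}\le\kappa$, the bound is of order $(\sqrt D\Delta)^{2-2/\beta}$. In this range the exponent of $\Delta$ in [1] is attained by plain rounding. See Appendix C for the proof.

**Remark 1.** The example also applies to floating-point rounding. Keep the conditions on $\kappa$, $D$ and the method, and let $\varepsilon_0$ be large enough. With a mantissa of at most $\log_2(\kappa\sqrt D)-C$ bits, there is an instance on which, with probability at least $3/4$, all answers coincide and the initial gap is not halved.

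For finer rounding, a standard two-point argument gives the following bound.

**Proposition 1.** *Let $\kappa\ge3$, $\Delta\le1$ and $\varepsilon_0\ge\Delta^{\beta-1}$. For every method, with any number of calls, some $f\in\mathcal F$ has $f(\hat x)-f^*\ge c\Delta^{\beta-1}$ with probability at least $1/2$.*

## 5. EXTENDED ANALYSIS: MATCHING UPPER BOUNDS

Call a point $z$ *visible* if $|\tilde f(z)-\tilde f(0)|\ge2\Delta$. The next two lemmas show that the dimension enters the floor only through the search for one visible point. Recall that $\Gamma=\kappa^{2\max\{\beta-3,0\}/(\beta-2)}$, and put
$$\Psi=\min\big\{\Gamma d\Delta^2,\ (d\Delta^2)^{1-1/\beta},\ \kappa\sqrt d\,\Delta\big\},\qquad\Lambda=2+d+\kappa+\varepsilon_0+\Delta+1/\Delta.$$

**Lemma 2.** *There is a distribution $\nu$ on the ball of radius $3(1+\sqrt d\Delta)$, depending only on $d,\beta,\kappa,\Delta$, with the following property. Let $f\in\mathcal F$ and $f(0)>f^*$. If $\Delta\le c/(\Gamma d)$ or $f(0)-f^*\ge C\Psi$, then a sample from $\nu$ is visible with probability at least $c$.*

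**Lemma 3.** *Let $f\in\mathcal F$. Given a visible point $z$, a deterministic method finds $\hat x$ with*
$$f(\hat x)-f^*\le C\min\{\Delta^{\beta-1},\ \Delta^{2-2/\beta},\ \kappa\Delta\}.\tag{1}$$
*It uses $O(d\kappa\log^2(\Lambda+\|z\|))$ calls. Its queries and output have norm at most $C(\Lambda+\|z\|)^C$.*

> **Algorithm 1.** Input: a failure probability $\omega\in(0,1/2]$.
> 1. Query $0$ and $\lceil C\log(1/\omega)\rceil$ independent samples from $\nu$.
> 2. If no sample is visible, return $0$.
> 3. Otherwise run the method of Lemma 3 from a visible sample and return its output.

**Theorem 2.** *For every $f\in\mathcal F$, Algorithm 1 makes $O(d\kappa\log^2\Lambda+\log(1/\omega))$ calls and stays in a ball of radius $C\Lambda^C$. With probability at least $1-\omega$,*
$$f(\hat x)-f^*\le\begin{cases}C\Delta^{\beta-1},&\Delta\le c/(\Gamma d),\\ C\Psi,&\text{otherwise.}\end{cases}$$

For large $d$ and polynomially bounded $\Lambda$, Algorithm 1 satisfies the radius restriction of Theorem 1. The two theorems then concern the same class of methods. The proofs are in Appendices D–F.

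**Remark 2.** Suppose that the minimizer is unique. By (4) below, every point of norm $2\sqrt{2(\varepsilon_0+3\Delta)}$ has gap at least $\varepsilon_0+3\Delta$ and is therefore visible. The dimension-free bound (1) is then attainable for every $\Delta$.

## 6. DISCUSSION

Fix $\beta>2$ and $\kappa\ge C$, take $\varepsilon_0=1$ and $T=d^2$, and let $d$ grow. At $\Delta=c/(\Gamma d)$ the optimal error has order $d^{1-\beta}$. At $\Delta=C\log^2d/d$ it is at least $c/d$ for the methods covered by Theorem 1. Thus $O(\log\log d)$ extra bits of precision improve the attainable error by a factor of order at least $d^{\beta-2}$.

The results also give the maximum noise level, one of the three criteria in [1]. Let $\Delta^*(\varepsilon)$ be the supremum of the levels below which every rounding unit permits accuracy $\varepsilon$. For the same methods, fixed $\kappa\ge C$, a polynomial budget and large enough $\varepsilon_0$, we have up to logarithms
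$$\Delta^*(\varepsilon)\asymp\begin{cases}\varepsilon^{1/(\beta-1)},&\varepsilon\le d^{1-\beta},\\ 1/d,&d^{1-\beta}\le\varepsilon\le1/d,\\ \sqrt{\varepsilon/d},&1/d\le\varepsilon\le1,\\ \varepsilon/\sqrt d,&\varepsilon\ge1.\end{cases}$$
Throughout the second range, the required precision does not depend on the target accuracy.

Three gaps remain. The bounds differ by logarithms, including in the location of the jump. For $\beta>3$ and growing $\kappa$, that location and the middle regime are known only within the factor $\Gamma$. We also do not know whether the radius restriction on randomized methods can be removed. Note that the upper bounds need correct rounding and exact query points, while the lower bounds hold in any noise model that includes rounding.

## 7. CONCLUSIONS

For the rounding oracle and $\beta>2$, the factor $d^2$ in the floor of [1] can be lowered to $d^{1-1/\beta}$. For polynomial-budget methods covered by Theorem 1, no smaller power of $d$ works uniformly in $\kappa$ and $\Delta$. For fixed $\kappa$, the floor falls to the dimension-free order $\Delta^{\beta-1}$ once $\Delta$ is below a constant multiple of $1/d$.

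## REFERENCES

1. A. V. Gasnikov, A. V. Lobanov, F. S. Stonyakin. Highly smooth zeroth-order methods for solving optimization problems under the PL condition. arXiv:2305.15828.
2. A. Akhavan, E. Chzhen, M. Pontil, A. B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. arXiv:2306.02159.
3. T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
4. B. T. Polyak. Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys., 1963.
5. H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD, 2016.
6. Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096.
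7. B. T. Polyak, A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. Probl. Inf. Transm., 1990.
8. F. Bach, V. Perchet. Highly-smooth zero-th order online optimization. COLT, 2016.
9. H. Zhang et al. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276.
10. A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS, 2016.
11. C. Jin, L. T. Liu, R. Ge, M. I. Jordan. On the local minima of the empirical risk. arXiv:1803.09357.
12. D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.
13. J.-P. Kahane. Some Random Series of Functions. Cambridge University Press, 1985.
14. J. Nash. $C^1$ isometric imbeddings. Ann. of Math., 1954.
15. M. O. Karabag, C. Neary, U. Topcu. Smooth convex optimization using sub-zeroth-order oracles. AAAI, 2021.
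16. X. Tao, C. Zhang, H. Wang, Y. Zhang, T. Li. Gradient testing and estimation by comparisons. arXiv:2405.11454.
17. Z. Cvetković, I. Daubechies. Single-bit oversampled A/D conversion with exponential accuracy in the bit-rate. Data Compression Conference, 2000.

## A. AUXILIARY FACTS AND RESULTS

Some arguments are used twice: with the given order $\beta$ and remainder constant $L=1$, and with order $2$ and $L=\kappa$. We write those arguments for a general pair $(\beta,L)$ with $\beta\ge2$.

### A.1. Polynomials

Let $p$ have degree at most $l$ on $[-\rho,\rho]$.

**(P1)** Markov's inequality gives $\max|p'|\le l^2\max|p|/\rho$. Hence $|p|\ge\frac12\max|p|$ on some subinterval of length $\rho/(2l^2)$.

**(P2)** If $l+1$ nodes in the interval are $c\rho$-separated, Lagrange's formula bounds $\max|p|$ by $C$ times the maximum over the nodes. The same holds for vector-valued $p$.

### A.2. Derivatives of the Taylor remainder

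On the ball with center $z$ and radius $\|z-x\|$ we have $|P_z-P_x|\le(1+2^\beta)L\|z-x\|^\beta$. Applying (P1) along lines through $z$ gives
$$\|\nabla^jf(z)-\nabla^jP_x(z)\|\le CL\|z-x\|^{\beta-j},\qquad1\le j\le\min\{2,l\}.\tag{2}$$

For $f\in\mathcal F$ and $R_1=c/\sqrt\Gamma\le1$, we claim that
$$\|\nabla^2f(z)-\nabla^2f(x)\|\le1/20\quad\text{whenever }\|z-x\|\le4R_1.\tag{3}$$
For $\beta\le3$ this follows from (2). For $\beta>3$, put $\varrho=\kappa^{1/(\beta-2)}$. Within distance $\varrho$ of $x$, the polynomial $P_x$ minus its affine part is bounded by $\kappa\varrho^2/2+\varrho^\beta\le2\kappa\varrho^2$. By (P1) and polarization, $\|\nabla^3f(x)\|\le C\kappa/\varrho=C\sqrt\Gamma$ for every $x$. This proves (3).

### A.3. Distance to the minimizers

Along the gradient flow, the PL inequality makes $\sqrt{2(f-f^*)}$ decrease at least at unit rate per unit length. So the set $X^*$ of minimizers is nonempty and, as in [5],
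$$\operatorname{dist}(x,X^*)\le\sqrt{2(f(x)-f^*)}\le\|\nabla f(x)\|\le\sqrt{2\kappa(f(x)-f^*)}.\tag{4}$$
The last inequality follows from one gradient step with step size $1/\kappa$.

### A.4. Anti-concentration

Let $\xi\sim N(0,1)$, and let a $C^1$ function $h$ satisfy $|h'|\ge m>0$ on an interval $I\subset[-1,1]$. For any $y$, the part of $I$ where $|h-y|<m|I|/4$ has length at most $|I|/2$. Hence
$$\mathbb P\big(\xi\in I,\ |h(\xi)-y|\ge m|I|/4\big)\ge|I|/10.\tag{5}$$

## B. PROOF OF LEMMA 1

### B.1. A random wave

Let $m=\lfloor d/2\rfloor$. With independent standard Gaussian coefficients, define on $\mathbb R^m$
$$W(y)=(m2^m)^{-1/2}\sum_{\sigma\in\{\pm1\}^m}\big(\gamma_\sigma\cos\langle\sigma,y\rangle+\gamma'_\sigma\sin\langle\sigma,y\rangle\big).$$
For each $y$ we have $W(y)\sim N(0,1/m)$ and $\nabla W(y)\sim N(0,I/m)$. We claim that, for $B=C\sqrt{\log d}\ge1$, the event
$$\sup_y\|\nabla^jW(y)\|\le B\qquad(2\le j\le l+2)\tag{6}$$
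has probability at least $1/2$.

Fix unit vectors $h_1,\dots,h_j$ and put $Q(y)=\nabla^jW(y)[h_1,\dots,h_j]$. This is a centered Gaussian variable. By the Hölder and Khintchine inequalities, its variance is
$$m^{-1}\,\mathbb E_\sigma\prod_i\langle\sigma,h_i\rangle^2\le(2j-1)!!/m.$$
On each line, $Q$ has frequencies in $[-\sqrt m,\sqrt m]$. Bernstein's inequality therefore gives $\|\nabla Q\|\le\sqrt m\sup|Q|$. The grid with spacing $2\pi/(7m)$ has covering radius at most $1/(2\sqrt m)$, so $\sup|Q|$ is at most twice the maximum of $|Q|$ on the grid. By periodicity, only $(7m)^m$ grid points matter.

Restricting each $h_i$ to a $1/2$-net of the sphere, of size at most $5^m$, loses a further factor $2^j$. A Gaussian tail bound and a union bound over $(7m)^m5^{jm}$ choices prove the claim.

Let $W_1,W_2,\dots$ be independent copies of $W$ conditioned on (6). Conditioning at most doubles probabilities. Hence, for every $y$ and $t>0$,
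$$\mathbb P(|W_k(y)|>t)\le4e^{-mt^2/2},\qquad\mathbb P\big(\big|\|\nabla W_k(y)\|^2-1\big|>\tfrac12\big)\le4e^{-m/32}.\tag{7}$$

### B.2. The construction

Let $A\ge6$ be an absolute constant, to be chosen in B.4. Put $n=\lceil\log R\rceil+2$ and $r_k=A^{n-k}$. Let $\pi_kx$ consist of the first $m$ coordinates of $x$ for even $k$, and of the next $m$ coordinates for odd $k$. Define
$$\psi_0(x)=x_1,\qquad\psi_k(x)=ABr_k\,W_k\!\left(\frac{\pi_kx}{ABr_k}\right)\quad(1\le k\le n).$$
Consecutive functions depend on disjoint coordinates. Together with (6), this gives
$$\nabla\psi_{k-1}\perp\nabla\psi_k,\qquad\|\nabla^j\psi_k\|\le(Ar_k)^{1-j}\quad(2\le j\le l+2).\tag{8}$$

Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1/2]$ and $S=1$ on $[1,\infty)$. Put $U_0=0$ and, for $1\le k\le n$,
$$u_k=S\!\left(\frac{\psi_{k-1}^2+\psi_k^2}{r_k^2}\right),\qquad v_k=S\big(2(\|\nabla\psi_k\|^2-1)^2\big),\qquad U_k=3U_{k-1}+u_k+v_k.$$
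The quantity $U_k$ measures how atypical the first $k$ waves are at a point. Finally, put
$$\alpha_k=\frac\pi2S(U_k),\qquad\phi_k=\psi_k\cos\alpha_k+\psi_{k-1}\sin\alpha_k,\qquad\phi=\psi_0+\sum_{k=1}^n(\phi_k-\psi_{k-1}).$$
All these functions are smooth. We have $\phi_k=\psi_k$ where $U_k\le1/2$, and $\phi_k=\psi_{k-1}$ where $U_k\ge1$.

Fix $x$. Let $k$ be the first index with $U_k(x)\ge2/5$, or $k=n$ if there is none. Near $x$ we have $U_i<1/2$ for $i<k$ and $U_i>1$ for $i>k$. The sum telescopes, so $\phi=\phi_k$ near $x$.

### B.3. Upper bounds on the derivatives

If $U_i(x)<1$ for some $i\ge1$, then $u_i(x),v_i(x)<1$. Hence, at $x$,
$$\psi_{i-1}^2+\psi_i^2<r_i^2,\qquad1/2\le\|\nabla\psi_i\|\le2.\tag{9}$$

*Case $U_k(x)\ge1$.* All derivatives of $\alpha_k$ vanish at $x$, so $\phi$ and $\psi_{k-1}$ have the same value and derivatives there. For $k=1$ these are the value and derivatives of $x_1$, and (a) holds. For $k\ge2$, (8) and (9) give
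$$|\phi|\le r_{k-1},\qquad\|\nabla\phi\|\ge1/2,\qquad\|\nabla^j\phi\|\le2r_{k-1}^{1-j}\quad(1\le j\le l+1).$$

*Case $U_k(x)<1$.* Now (9) holds for all $1\le i\le k$. For $1\le j\le l+1$, the chain rule and (8) give
$$\|\nabla^ju_i\|\le Cr_i^{-j},\qquad\|\nabla^jv_i\|\le C(Ar_i)^{-j}.\tag{10}$$
These constants do not depend on $A$ or $d$, since every term is bounded by a product of operator norms. As $U_k=\sum_{i\le k}3^{k-i}(u_i+v_i)$ and $A\ge6$, summing a geometric series gives $\|\nabla^jU_k\|\le Cr_k^{-j}$. Therefore
$$|\phi|\le r_k,\qquad\|\nabla^j\phi\|\le Cr_k^{1-j}.$$

Since every $r_i\ge1$, the upper bounds in (a) follow in both cases.

### B.4. Lower bound on the gradient

Only the case $U_k(x)<1$ remains. All constants in this subsection are absolute. Write $U_k=u_k+V$ with $V=3U_{k-1}+v_k$. By (10), $\|\nabla V\|\le C/(Ar_k)$.

Put $p=(\psi_k,\psi_{k-1})\in\mathbb R^2$, so that $\|p\|<r_k$ at $x$. Near $x$ we have $\phi=G(p,V)$, where
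$$G(p,V)=\langle p,e\rangle,\qquad e=(\cos\alpha,\sin\alpha),\qquad\alpha=\tfrac\pi2S\big(S(\|p\|^2/r_k^2)+V\big).$$
The angle depends on $p$ only through its norm. Hence $\nabla_p\alpha=\lambda p$ with $|\lambda|\le C/r_k^2$. Let $e^\perp=(-\sin\alpha,\cos\alpha)$ and write $p=p_1e+p_2e^\perp$. Then
$$\nabla_pG=(1+\lambda p_1p_2)\,e+\lambda p_2^2\,e^\perp.$$
If $|\lambda p_1p_2|\le1/2$, the first coefficient is at least $1/2$. Otherwise
$$|\lambda|p_2^2=\frac{(\lambda p_1p_2)^2}{|\lambda|p_1^2}\ge\frac1{4C}.$$
In both cases $\|\nabla_pG\|\ge c$. Also $|\partial_VG|\le Cr_k$.

The gradients of $\psi_k$ and $\psi_{k-1}$ are orthogonal and have norm at least $1/2$. It follows that $\|\nabla\phi\|\ge c/2-C/A$. For a large absolute $A$, we obtain $\|\nabla\phi\|\ge c_0$ everywhere, with $c_0\in(0,1/2]$ absolute.

### B.5. Typical points

Let $\|x\|\le R$, so that $|\psi_0(x)|\le r_1/2$. Suppose that
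$$|\psi_k(x)|\le\frac{r_k}{2A},\qquad\big|\|\nabla\psi_k(x)\|^2-1\big|\le\frac12\qquad(1\le k\le n).\tag{11}$$
Then every $u_k$ and $v_k$ vanishes at $x$, and $\phi(x)=\psi_n(x)$.

By (7), condition (11) fails for a given $k$ with probability at most $Ce^{-cd/\log d}$. Likewise, $|\psi_n(x)|>c_0\tau$ has probability at most $Ce^{-c\tau^2d/\log d}$. A union bound shows that $\phi/c_0$ satisfies (b), and it satisfies (a) by B.3 and B.4.

Each of these conditions involves only one $W_k$. Under the hypothesis of (c), each $W_k$ can therefore be chosen separately to meet its conditions at all $N$ points. This proves (c). ∎

## C. PROOFS OF THE LOWER BOUNDS

### C.1. The hard objective

Take $\phi$ from Lemma 1. For $a>0$, put
$$s=C_2\max\{1,\ a^{1/(\beta-1)},\ a/\kappa\},\qquad g(x)=a+s\phi(x/s),\qquad f=g^2/2.$$
Since $1\le\|\nabla g\|\le C$, the function $g$ takes every real value along a gradient trajectory. So $f^*=0$, and $\|\nabla f\|^2\ge g^2=2f$.

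Lemma 1(a) bounds $\nabla^j\phi$ and $\nabla^j(\phi^2)$ by $C$ for $2\le j\le l+1$. Thus
$$\|\nabla^jf\|\le C(a+s)s^{1-j}\qquad(2\le j\le l+1).$$
The bounds for $j=l$ and $j=l+1$ show that $\nabla^lf$ is $(\beta-l)$-Hölder with constant $C(a+s)s^{1-\beta}$. Assumption 1 therefore holds with
$$L_2=C_1(1+a/s),\qquad L_\beta=C_1(s^{2-\beta}+as^{1-\beta}).$$
If $\kappa\ge2C_1$ and $C_2\ge1$ is large enough, these are at most $\kappa$ and $1$, respectively.

### C.2. Proof of Theorem 1

Put $\tau=C_3/\sqrt D$, with $C_3$ so large that the first term in Lemma 1(b) is at most $1/(8(T+2))$. Put $\xi=\sqrt D\Delta$ and $a_0=c_1\sqrt{\Phi(D)}$, where $c_1\le1$ and $4c_1C_2C_3<1$. The constant $C$ in the theorem is chosen after these constants. In particular, we may assume $\tau\le1$.

We have $\Phi(D)\ge\min\{\xi^2,\xi\}=\Delta\min\{D\Delta,\sqrt D\}$. For large $C$ this gives $3a_0^2/8\ge\Delta$. So we can choose $a\in[a_0/2,a_0]$ with $a^2/2\in\Delta\mathbb Z$. By the definitions of $s$ and $\Phi$,
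$$as=C_2\max\{a,\ a^{\beta/(\beta-1)},\ a^2/\kappa\}\le c_1C_2\xi.$$
Moreover, $s/a\le C_2\max\{1,1/a\}$ and $a\ge\frac12c_1\min\{\xi,1\}$. For large $C$ it follows that
$$\frac{s\tau}a\le\frac{2C_2C_3}{c_1}\max\left\{\frac1{\sqrt D},\frac1{D\Delta}\right\}\le1.$$
Hence every point with $|\phi(x/s)|\le\tau$ satisfies
$$|f(x)-a^2/2|\le2as\tau<\Delta/2.\tag{12}$$
At such a point the oracle returns $a^2/2$, and $a^2/4\le f(x)\le a^2\le\varepsilon_0$.

Run the method with every answer set to $a^2/2$. Its queries, its output and the origin form a set of at most $T+2$ points, independent of $\phi$. Let $\mathcal G$ be the event that all of them satisfy $|\phi(x/s)|\le\tau$. On $\mathcal G$ we have $f\in\mathcal F$, the true run coincides with this run, and
$$f(\hat x)-f^*\ge a^2/4\ge c_1^2\Phi(D)/16.$$

For a deterministic method, take $R$ large enough to contain these points. Lemma 1(c) then supplies a realization for which $\mathcal G$ holds.

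For a randomized method, let $c$ be the constant in Lemma 1(b) and take $R=\exp\exp(cd/(2\log d))$. Since $s\ge1$, the points $x/s$ lie in the ball of radius $R$. Since $T=\exp(d/(D\log d))$, for large $D$ we get
$$\mathbb P(\mathcal G^c)\le\tfrac18+C(T+2)e^{-cd/(2\log d)}\le\tfrac14.$$
By averaging, some realization of $\phi$ gives $\mathcal G$ probability at least $3/4$ over the randomness of the method. ∎

For Remark 1, choose $a^2/2$ to be a power of two, so large that $s=C_2a/\kappa$. Then $s\tau\le a$, and the first inequality in (12) bounds the relative deviation of $f$ from $a^2/2$ by $C/(\kappa\sqrt D)$. With the stated mantissa length, all such values round to $a^2/2$, and any two are within a factor less than $2$. The rest of the proof is unchanged.

### C.3. Proof of Proposition 1

Put $r=\sqrt\Delta/2$ and $b(x)=x_1(1-S(\|x\|^2))$, and define
$$f_\pm(x)=\|x\|^2\pm cr^\beta b(x/r).$$
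The derivatives of $b$ have dimension-free bounds. For small $c$, both functions satisfy $I\preceq\nabla^2f_\pm\preceq3I$ and belong to $\mathcal F$.

They agree outside the ball of radius $r$. Inside it, $|f_\pm|<2r^2=\Delta/2$, so both round to zero. The two oracles are thus identical. The minimizers are $\mp\frac12cr^{\beta-1}e_1$, so every output has error at least $c^2r^{2\beta-2}/8$ for one of the two functions. ∎

## D. PROOF OF LEMMA 2

Let $Z\sim N(0,I_d)$ and $\epsilon=f(0)-f^*>0$.

### D.1. Large gradient

Consider a general pair $(\beta,L)$. Let $G=\|\nabla f(0)\|$ and suppose that $LR^{\beta-1}\le cG$. Take $X=rZ/\sqrt d$, with $r$ uniform on $\{jR/(l+1):1\le j\le l+1\}$. We claim that
$$\mathbb P\big(\|X\|\le3R,\ |f(X)-f(0)|\ge cGR/\sqrt d\big)\ge c.\tag{13}$$

Put $v=\nabla f(0)/G$ and write $Z=Z'+\xi v$ with $Z'\perp v$. Condition on a value of $Z'$ with $\|Z'\|\le2\sqrt d$. Such values have probability at least $3/4$.

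The polynomial $Q=\partial_vP_0$ satisfies $Q(0)=G$. By (P2), one of the values of $r$ has $|Q(rZ'/\sqrt d)|\ge c'G$. For that $r$, (P1) gives an interval $I\subset[-1,1]$ of length $1/(2l^2)$ such that $|Q(X)|\ge c'G/2$ for $\xi\in I$. There $\|X\|\le3R$, so (2) gives $|\partial_vf(X)|\ge c'G/4$ if $c$ is small. Now (5) proves (13).

### D.2. Structure near the minimizers

Assume that $\epsilon\le R_1^2/8$, with $R_1$ from (3). By (4), there is a minimizer $x^*$ with $\|x^*\|\le R_1/2$. Let $H=\nabla^2f(x^*)\succeq0$. Let $V$ be the span of its eigenvectors with eigenvalues at least $1/2$, and let $\Pi$ be the projection onto $V$.

Fix $b\in V^\perp$ with $\|b\|\le R_1/2$, and consider the slice
$$\Omega_b=\{x\in b+V:\|\Pi(x-x^*)\|\le R_1\}.$$
Its points are within $2R_1$ of $x^*$. On its relative boundary, (3) gives
$$\langle\nabla f(x),\Pi(x-x^*)\rangle\ge R_1^2/2-R_1^2/10>0.$$
So a minimizer $y$ of $f$ on $\Omega_b$ satisfies $\Pi\nabla f(y)=0$.

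Let $y^*$ be a global minimizer nearest to $y$. The segment $[y,y^*]$ lies within $4R_1$ of $x^*$. By (4) and (3),
$$\|y-y^*\|\le\|\nabla f(y)\|=\|(I-\Pi)\nabla f(y)\|\le\left(\tfrac12+\tfrac1{20}\right)\|y-y^*\|.$$
Thus $y$ is itself a global minimizer. Write $y=a^*+b$, where $a^*\in V$ depends on $b$. We must have $V\ne\{0\}$, since otherwise $b=0$ would give $\epsilon=0$.

Put $\|a\|_H^2=\langle Ha,a\rangle$. On $\Omega_b$, the Hessian restricted to $V$ lies between $0.9H$ and $1.1H$. Hence, for $a\in V$ with $\|a\|\le R_1/2$,
$$0.45\|a-a^*\|_H^2\le f(a+b)-f^*\le0.55\|a-a^*\|_H^2.\tag{14}$$

### D.3. Small gap

Keep the assumption $\epsilon\le R_1^2/8$. Put $s_1=R_1/(20\sqrt d)$ and $s_2=s_1/1000$. We show that one of these two values of $s$ satisfies
$$\mathbb P\big(\|sZ\|\le R_1,\ |f(sZ)-f(0)|\ge c(s^2+s\sqrt\epsilon)\big)\ge c.\tag{15}$$
Write $a=s\Pi Z$ and $b=s(I-\Pi)Z$, which are independent. Put $M(s)=\mathbb E\|a\|_H^2\ge s^2/2$.

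*Case $M(s_1)\ge10\epsilon$.* Take $s=s_1$. Since $\mathbb E\|a\|_H^4\le3M^2$, the Paley–Zygmund inequality gives $\mathbb P(\|a\|_H^2\ge M/2)\ge1/12$. Also $\mathbb P(\|sZ\|>R_1/2)\le1/100$. Both events are invariant under $a\mapsto-a$, and at least one of the two signs gives $\|a-a^*\|_H\ge\|a\|_H$. By (14), with probability at least $1/30$ we have $\|sZ\|\le R_1/2$ and
$$f(sZ)-f(0)\ge0.225M-\epsilon\ge M/8.$$
Since $M\ge\max\{s^2/2,10\epsilon\}$, this proves (15).

*Case $M(s_1)<10\epsilon$.* Take $s=s_2$, so that $M\le10^{-5}\epsilon$ and $s^2\le\epsilon$. Condition on a value of $b$ with $\|b\|\le R_1/2$. Such values have probability at least $0.99$.

Suppose first that $\|a^*\|_H\le\sqrt\epsilon$. With probability at least $1/2$ we have $\|a\|_H\le\sqrt\epsilon/10$ and $\|a\|\le R_1/2$. Then (14) gives $f(sZ)\le f(0)-\epsilon/4$, which suffices.

Otherwise, put $v=-a^*/\|a^*\|$ and write $a=a'+s\xi v$ with $a'\perp v$. Note that $\mathbb E\|a'\|_H^2+s^2\|v\|_H^2=M$. With probability at least $1/2$ we have $\|a'\|_H\le\sqrt\epsilon/10$ and $\|a'\|\le R_1/4$. For such $a'$ and all $|\xi|\le1$, we get $\|a\|_H\le\sqrt\epsilon/5$ and $\|a\|\le R_1/2$. Integrating the Hessian from $a^*+b$ to $a+b$ gives
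$$\partial_vf(a+b)\ge\|v\|_H\big(0.9\|a^*\|_H-1.1\|a\|_H\big)\ge\sqrt\epsilon/3.$$
Now (5) proves (15).

### D.4. The distribution

If $\epsilon>R_1^2/8$, then $G\ge\sqrt{2\epsilon}>R_1/2$, and (13) applies with $L=1$ and $R=cR_1$. Combine this with (15). For every $\epsilon>0$, one of these three distributions gives, with probability at least $c$,
$$|f(X)-f(0)|\ge c\left(\frac1{\Gamma d}+\sqrt{\frac\epsilon{\Gamma d}}\right).$$
The right side is at least $3\Delta$ if $\Delta\le c/(\Gamma d)$ or $\epsilon\ge C\Gamma d\Delta^2$.

Next use (13) with $R=(\sqrt d\Delta/L)^{1/\beta}$. It gives a deviation of at least $3\Delta$ whenever $\epsilon\ge CL^{2/\beta}(d\Delta^2)^{1-1/\beta}$. The two pairs $(\beta,L)$ yield the other two terms of $\Psi$.

Let $\nu$ be the uniform mixture of these five distributions, with samples of norm above $3(1+\sqrt d\Delta)$ replaced by $0$. This replacement does not affect the events in (13) and (15). A deviation of $3\Delta$ makes a point visible. ∎

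## E. PROOF OF LEMMA 3

Consider a general pair $(\beta,L)$. For a constant $A$ chosen in E.4, put
$$\rho=\min\{A\sqrt\Delta,(\Delta/L)^{1/\beta}\},\qquad E=L\rho^\beta\le\Delta,\qquad\eta=\min\left\{E,\frac{E^2}{8\kappa d\rho^2}\right\}.$$
Constants introduced before $A$ is chosen use only $E\le\Delta$, so they do not depend on $A$.

A *threshold* is a number $\theta\in\Delta(\mathbb Z+\frac12)$. One call decides exactly whether $f(x)\ge\theta$. Every bisection below takes $O(\ell)$ calls, where $\ell=\log(\Lambda+\|z\|)$; this is verified in E.5.

### E.1. Values on a line

Let $h(t)=f(x+tw)$ with $\|w\|=1$, and put $M=\max_{|t|\le\rho}|h'(t)|$. Suppose that $M\ge K_1\Delta/\rho$ for a large constant $K_1$.

Interpolate the oracle values at $l+1$ equispaced points of $[-\rho,\rho]$ by a polynomial $q$. By (P1), (P2) and (2), $|q'-h'|\le C\Delta/\rho$. By (P1), we can compute an interval of length $\rho/(2l^2)$ on which $|q'|\ge\frac12\max|q'|$. For large $K_1$ we have $|h'|\ge M/4$ on it.

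Split this interval into $2l+1$ equal parts. For large $K_1$, $h$ changes by at least $\Delta$ on each part, so it crosses a known threshold there. Bisect every other part. This yields $c\rho$-separated nodes $t_0,\dots,t_l$ and thresholds $\theta_j$ with
$$|h(t_j)-\theta_j|\le\eta,\qquad|h'(t_j)|\ge M/4.$$
Each $\theta_j$ is within $2E$ of $P_x(x+t_jw)$. By (P2) and (P1), interpolating the pairs $(t_j,\theta_j)$ gives $h'(0)$ with error at most $CE/\rho$.

### E.2. The normal to a level set

Suppose that $|f(y)-\theta|\le\eta$ for a known threshold $\theta$. Put $t=\sqrt{2\eta/\kappa}$ and $\delta=\kappa t$. For a unit vector $v$,
$$|f(y+tv)-\theta-t\,\partial_vf(y)|\le t\delta.$$
So the answer $f(y+tv)\ge\theta$ implies $\partial_vf(y)\ge-\delta$, and the opposite answer implies $\partial_vf(y)\le\delta$.

In any plane we can now find a unit vector $v$ with $|\partial_vf(y)|\le2\delta$. Test two opposite unit vectors. If the answers agree, either vector will do. Otherwise, bisect a half-circle between them until two vectors with different answers are within $\delta/G$, where $G$ is a known bound on $\|\nabla f(y)\|$.

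Start from $u_1=e_1$. For $i=2,\dots,d$, find such a vector $v_i$ in $\operatorname{span}(u_{i-1},e_i)$, and let $u_i$ be a unit vector in that plane orthogonal to $v_i$. Then $v_2,\dots,v_d,u_d$ is an orthonormal basis. After $O(d\ell)$ calls, $u=u_d$ satisfies
$$\|\nabla f(y)-\partial_uf(y)\,u\|\le2\delta\sqrt d\le E/\rho.\tag{16}$$

### E.3. The gradient

Put $K=4(K_1+1)$. Call $x'$ a *witness* for $x$ if $\|x'-x\|\le\rho$ and $|f(x')-f(x)|\ge K\Delta$. By the mean value theorem, the line from $x$ to a witness has $M\ge K\Delta/\rho$.

Apply E.1 to this line. It gives points $y_j=x+t_jw$ with $\|\nabla f(y_j)\|\ge(K_1+1)\Delta/\rho$. At each $y_j$, compute $u$ by E.2. By (16), $|\partial_uf(y_j)|\ge K_1\Delta/\rho$, so E.1 also applies to the line $y_j+tu$. It gives $\partial_uf(y_j)$, and hence $\nabla f(y_j)$, with error at most $CE/\rho$.

Interpolate these vectors at the nodes $t_j$ and evaluate at $t=0$. By (2) and (P2), the result $\hat g$ satisfies
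$$\|\hat g-\nabla f(x)\|\le\zeta:=C_4E/\rho,\qquad C_4\ge1.\tag{17}$$
The total cost is $O(d\ell)$ calls.

### E.4. Initialization

Put $\theta=\min\{\tilde f(0),\tilde f(z)\}+3\Delta/2$. Since $z$ is visible, $f$ crosses this threshold on $[0,z]$. Bisection gives $y_0$ with $\theta\le f(y_0)\le\theta+\eta$. Therefore
$$\Delta\le f(y_0)-f^*\le\varepsilon_0+3\Delta.$$
Compute $u$ at $y_0$ by E.2. Query $l+1$ equispaced points $y_0+tu$ with $|t|\le\rho/2$. If two answers differ by at least $(2K+2)\Delta$, call the corresponding points *anchors* and go to E.5.

Otherwise, (P1), (P2) and (16) give $\|\nabla f(y_0)\|\le K_2\Delta/\rho$ for a constant $K_2$. We fix $A=\max\{K_2,9K\}$. Since $\|\nabla f(y_0)\|\ge\sqrt{2\Delta}$, we cannot have $\rho=A\sqrt\Delta$. Hence $E=\Delta$, and $f(y_0)-f^*\le C(E/\rho)^2$. In this case return $y_0$.

### E.5. Descent

At $y_k$, compute $\hat g_k$ by (17). Return $y_k$ if $\|\hat g_k\|\le A\zeta$. Otherwise put $y_{k+1}=y_k-\hat g_k/(4\kappa)$. We must show that a witness is always available.

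On every completed step, $\|\nabla f-\hat g_k\|\le\zeta+\|\hat g_k\|/4\le\|\hat g_k\|/2$. So along the polygonal path, $f$ decreases per unit length at a rate of at least
$$\|\hat g_k\|/2\ge\max\{\|\nabla f\|/3,\ A\zeta/2\}.$$
By the PL inequality, $\sqrt{2(f-f^*)}$ decreases at a rate of at least $1/3$. Over any piece of the path of length $\rho/2$, the value therefore drops by at least $\max\{\rho^2/72,\ AE/4\}$. This is at least $K\Delta$, because $\rho=A\sqrt\Delta$ or $E=\Delta$.

Thus, once the path has length at least $\rho/2$, the point at path distance $\rho/2$ behind $y_k$ is a witness. Before that, both anchors are within $\rho$ of $y_k$. One of them has an oracle value at least $(K+1)\Delta$ away from $\tilde f(y_k)$, and it is a witness.

Each step decreases $f$ by at least $\|\hat g_k\|^2/(8\kappa)\ge(f(y_k)-f^*)/(9\kappa)$. By (4), the method stops no later than when $2\kappa(f(y_k)-f^*)\le\zeta^2$. This takes $O(\kappa\ell)$ steps. At the output, $\|\nabla f\|\le(A+1)\zeta$. Both exits therefore give
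$$f(\hat x)-f^*\le C(E/\rho)^2\le C\min\{L^2\Delta^{\beta-1},\ L^{2/\beta}\Delta^{2-2/\beta}\}.$$
Choosing in advance the better of the two pairs $(\beta,L)$ proves (1).

The path has length at most $3\sqrt{2(\varepsilon_0+3\Delta)}$. Every query lies on $[0,z]$ or within $2\rho+\sqrt{2\eta/\kappa}$ of the path. So the norms of all queries, and the gradients there, are bounded by a known polynomial in $\Lambda+\|z\|$. The quantities $1/\eta$, $1/\delta$ and $1/\zeta$ are polynomially bounded as well. Each bisection thus takes $O(\ell)$ calls, and the total is $O(d\kappa\ell^2)$. ∎

## F. PROOF OF THEOREM 2

The bounds on the number of calls and on the radius follow from Lemmas 2 and 3.

Suppose that a visible point is found. Then (1) holds, which proves the first case of the theorem. In the second case, (1) is at most $C\Psi$. This is immediate for the last two terms of $\Psi$. For the first term, use $\Delta^{\beta-1}\le\Delta\le C\Gamma d\Delta^2$ when $c/(\Gamma d)<\Delta\le1$, and $\Delta^{2-2/\beta}\le\Delta^2$ when $\Delta\ge1$.

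If no visible point is found, the output is $0$. Whenever this output would violate the stated bound, Lemma 2 applies. In that situation, the probability that all samples fail to be visible is at most $(1-c)^{C\log(1/\omega)}\le\omega$. ∎
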